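# The Exact Price of Explicit Best Arm Identification in Linear Bandits

Claude

*Autonomous unpublished manuscript*

***Abstract.*** We consider fixed-confidence best arm identification in a linear bandit whose $K$ arms in $\mathbb R^d$ are reached through a linear maximization oracle. With unlimited computation, the optimal sample complexity is $T^*\log(1/\delta)$ as $\delta\to0$, where $T^*$ depends on the instance. We determine what is lost when the learner has a budget of $Q$ oracle calls. For all $\mathrm{poly}(d)\le Q\le K\le\infty$, the best ratio to $T^*\log(1/\delta)$ that can be guaranteed on every instance is
$$\Big(1+O\Big(\frac1d+\frac{\log d}{\log Q}\Big)\Big)\left(\frac{1-K^{-2/d}}{1-Q^{-2/d}}\right)^{2}.$$
Thus polynomially many calls cost a factor $\Theta(d^2/\log^2 d)$ on general arm sets, and $K^{\epsilon}$ calls cost a factor $(1+o(1))/\epsilon^2$ when $\log d\ll\log K\ll d$. The square appears because both players of the pure exploration game have hard best responses, and their losses multiply. The upper bound combines two no-regret learners with a sharp method for finding a long vector in a finite set. The lower bound is unconditional.

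## 1 Introduction

In best arm identification, a learner samples noisy rewards from a set of options and must name the best one with error probability at most $\delta$. In a linear bandit, the options are vectors and their mean rewards are linear in an unknown parameter. The number of samples is then governed by the dimension, so the model remains useful when the options are far too many to examine.

The optimal sample complexity at high confidence is given by the value of a zero-sum game [1, 2]. One player chooses arms to measure, and the other chooses a parameter under which a different arm is best. Zaki, Mohan and Gopalan [3] asked for an *explicit* algorithm of optimal order, one that does not assume a solver for this game. Their algorithm PELEG plays exponential weights against a best response. Every round still examines all the arms, as do later algorithms that attain the exact constant [4, 5].

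This leaves open how much computation instance optimality requires. The basic operation on a large arm set is to find the best arm for a *known* parameter. If a learner can afford this operation $Q$ times, how close can it come to the optimal sample complexity?

In this paper we answer this question, including the leading constant. The answer is $\Lambda^2$, where
$$\Lambda=\frac{R(K)}{R(Q)},\qquad R(N):=1-N^{-2/d}.$$
We give an algorithm that is within this factor on every instance, and we show that no learner does better. For polynomial $Q$ the loss is nearly $d^2$. By comparison, a G-optimal design ignores the parameter altogether and still secures a $1/d$ fraction of the value of the game. Limiting computation can therefore cost much more than giving up adaptive sampling.

### 1.1 Related Work

The instance-dependent lower bound is due to Soare et al. [1] and Fiez et al. [2]. Degenne et al. [6] introduced the use of no-regret learners in pure exploration games, on which [3, 4] build.

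Several works ask whether oracle-based algorithms must lose samples. Katz-Samuels et al. [7] treat combinatorial bandits with coordinate measurements. Their efficient algorithm has a Gaussian-width term multiplying $\log(1/\delta)$, and they leave open whether this is necessary. Li et al. [8] obtain an optimal posterior exponent from argmax and sampling oracles. Their method keeps a weight on every measurement vector and does not bound the cost of sampling. Kuroki et al. [9] use approximate quadratic maximization under full-bandit feedback, and the survey [10] expects a gap to be unavoidable. With semi-bandit feedback there is no gap at high confidence [11]. Our results concern general linear arm sets, and not particular combinatorial families.

The closest geometric work is by Brieden et al. [12]. They show that polynomially many oracle calls approximate the radius of a convex body within $\Theta(\sqrt{d/\log d})$. From that literature we take sphere coverings and the hiding of a long vector behind a ball. Part (b) of our Key Lemma adapts Indyk's random projections for furthest neighbors [13]. Part (a), which is sharp for all $K$ and $Q$, is new to our knowledge. We also use barycentric spanners [14], Karnin's explore-then-verify scheme [15], and the idea of playing games with approximate oracles [16].

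Table 1 compares the guarantees.

## 2 Problem Statement and Notation

An *instance* consists of a finite set $\mathcal X$ spanning $\mathbb R^d$ and a vector $\theta^*$. We assume that $|x^T\theta^*|\le1$ on $\mathcal X$ and that the best arm $x^*$ is unique. Pulling $x$ returns $x^T\theta^*$ plus independent $\mathcal N(0,1)$ noise.

A *design* $w$ is a distribution on $\mathcal X$, with matrix $W=\sum_xw_xxx^T$. Write $\|\lambda\|_W^2=\lambda^TW\lambda$ and
$$\mathrm{Alt}(\hat x)=\{\theta:\theta^Tx\ge\theta^T\hat x\text{ for some arm }x\ne\hat x\}.$$
If $\theta$ has the unique best arm $\hat x$, define
$$D_\theta=\max_w\ \inf_{\lambda:\ \theta+\lambda\in\mathrm{Alt}(\hat x)}\|\lambda\|_W^2,\qquad T^*=\frac2{D_{\theta^*}}.$$
For any positive definite $W$, projecting onto each halfspace gives
$$\inf_{\lambda:\ \theta+\lambda\in\mathrm{Alt}(\hat x)}\|\lambda\|_W^2=\min_{x\ne\hat x}\frac{(\theta^T(\hat x-x))^2}{\|\hat x-x\|^2_{W^{-1}}}.\tag{1}$$
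Since $0\in\mathrm{Alt}(x^*)$, we have $D_{\theta^*}\le1$ and $T^*\ge2$.

The learner knows $d$, $\delta$ and a bound $K\ge|\mathcal X|$. We allow $K=\infty$, with $R(\infty)=1$. An *oracle call* on $g\in\mathbb R^d$ returns a maximizer of $g^Tx$ over $\mathcal X$, with ties broken arbitrarily. The learner may pull any arm it has seen.

It is *$\delta$-PAC* if, on every instance with at most $K$ arms, it stops almost surely and returns $x^*$ with probability at least $1-\delta$. For $\delta<1/2$, its number of pulls $\tau$ then satisfies [2, 17]
$$\mathbb E\tau\ge T^*\big((1-\delta)\log(1/\delta)-\log2\big).\tag{2}$$

A learner has *budget $Q$* if its expected number of calls is at most $Q\log_2T^*$ on every instance. The logarithm allows for the unknown scale of the gaps. Our object of study is
$$\mathrm{Price}(d,K,Q)=\inf\ \sup_{(\mathcal X,\theta^*)}\ \limsup_{\delta\to0}\frac{\mathbb E\tau}{T^*\log(1/\delta)}.$$
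The infimum is over families consisting of one $\delta$-PAC learner of budget $Q$ for each $\delta$.

We write $R_n(N)=1-N^{-2/n}$, so that $R=R_d$, and we set $\gamma=1/d$. The letter $c$ and the notation $O(\cdot)$ refer to absolute constants. Throughout, $d$ exceeds a sufficiently large absolute constant. Appendix A lists the main symbols.

| Algorithm | Leading term as $\delta\to0$ | Access to the arms |
|---|---|---|
| RAGE [2] | $O(T^*\log(1/\Delta_{\min})\log(1/\delta))$ | Full list, minimax oracle |
| PELEG [3] | $\tilde O(T^*\log^2(1/\delta)/C^2)$ | Full list |
| LinGame [4], Lazy Track-and-Stop [5] | $T^*\log(1/\delta)$ | Full list |
| OLEG (this paper), every instance | $\le\Lambda^2T^*\log(1/\delta)$ | Budget $Q$ |
| Any learner (this paper), some instance | $\ge\Lambda^2T^*\log(1/\delta)$ | Budget $Q$ |

*Table 1. Here $\Delta_{\min}$ is the smallest gap and $C=\lambda_{\min}(\sum_x xx^T)$. The last two rows omit the error factor of Theorem 1.*

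## 3 Overview of Algorithmic Techniques

**Both best responses look for a long vector.** The MAX player, facing a mixture of alternatives with second moment $M$, wants the arm that maximizes $\|M^{1/2}x\|$. By (1), the MIN player wants the arm that maximizes $\|W^{-1/2}(x-\hat x)\|/\theta^T(\hat x-x)$. Each seeks the longest vector in a set of at most $K$ points that can only be queried linearly. We show that $Q$ queries find the largest squared length within a factor of about $\Lambda$.

**The two losses multiply.** The learner may fail to find arms that are $\Lambda$ times more informative than those it has seen. It also cannot exclude a rival that is $\Lambda$ times harder to rule out than those it has seen. Being $\delta$-PAC, it has to guard against this rival using its inferior measurements. Our lower bound produces both effects in one instance.

**The game needs an intermediate matrix.** A direct approach would compute an approximate design and then certify it approximately, which could lose a third factor of $\Lambda$. We instead let one learner maintain a matrix $Z$ that the MIN player certifies during play. A second learner collects arms until their design matrix dominates the average of the certified matrices.

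## 4 Algorithm and Sample Complexity Bounds

Our algorithm, the *Oracle Linear Exploration Game* (OLEG), is built on one primitive. Let $B\subset\mathbb R^d$ have at most $K$ points. A *probe* at $z$ returns some $y\in B$ with $z^Ty>1$, or answers "none" if there is no such point.

A *radius test with ratio $\alpha$* is a randomized procedure that makes probes and terminates almost surely. It either exhibits $y\in B$ with $\|y\|>1$, or certifies that $\|y\|^2\le\alpha$ for all $y\in B$. Its certificate is never wrong. Fix such a test and put
$$\beta=(1+\gamma)\alpha,\qquad \varepsilon=\frac1{2d^2},\qquad H=(48d^3)^2.$$

With $O(d^2\log d)$ calls one can find $d$ arms such that every arm is a combination of them with coefficients in $[-2,2]$ [14]. We use these arms as the basis. Hence $e_1,\dots,e_d\in\mathcal X$, and $\|x\|^2\le4d$ for all arms.

The two responses are computed as follows.

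- **MIN response to $A\succ0$**, given $\hat\theta$, its best arm $\hat x$, and $t>0$. Run the test on the points
$$\frac{A^{-1/2}(x-\hat x)}{\sqrt t\ \hat\theta^T(\hat x-x)},\qquad x\ne\hat x.$$
To probe at $z$, call the oracle on $\hat\theta+A^{-1/2}z/\sqrt t$ and check whether the result strictly beats $\hat x$ in that direction.
- **MAX response to $M\succeq0$.** If $M=0$, return $e_1$. Otherwise start from the $x=e_i$ with the largest $M_{ii}$, and run the test on $M^{1/2}\mathcal X/\sqrt{(1+\gamma)x^TMx}$. A probe at $z$ is one call on $M^{1/2}z$. If the test exhibits an arm, replace $x$ by it and repeat. If it certifies, return $x$.

Let $\Pi_\rho$ denote Frobenius projection onto $\{Z\succeq0:\|Z\|_F\le\rho\}$.

> **Algorithm 1: GAME$(\hat\theta,\hat x,t)$**
>
> 1. Set $Z_1=M_1=0$ and $J=\emptyset$.
> 2. For $s=1,\dots,H$, compute the MIN response to $A=Z_s+\varepsilon I$.
>    - If it exhibits an arm $x$, let $v$ be the unit vector along $A^{-1}(x-\hat x)$. Set $G_s=-vv^T$ and $M_{s+1}=M_s$.
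>    - If it certifies, add $s$ to $J$ and let $x_s$ be the MAX response to $M_s$. Set $G_s=M_s$ and $M_{s+1}=\Pi_1\big(M_s+\frac{Z_s-x_sx_s^T}{8d\sqrt H}\big)$.
>    - In both cases, set $Z_{s+1}=\Pi_{4d}\big(Z_s-\frac{4d}{\sqrt H}G_s\big)$.
> 3. Let $\bar Z$ and $\bar W$ be the averages of $Z_s$ and $x_sx_s^T$ over $s\in J$. Fail unless $J\ne\emptyset$ and $\bar Z\preceq\bar W+\varepsilon I$.
> 4. Return the design that gives weight $\frac1{(1+\gamma)|J|}$ to each $x_s$ with $s\in J$, and weight $\frac{2\varepsilon}{1+\gamma}$ to each $e_i$.

> **Algorithm 2: OLEG.** For phases $m=1,2,\dots$:
>
> 1. Set $t_m=(1+\gamma)^m$ and $r_m^2=\frac{2\log(2m^2/\delta)}{(1-3\gamma)^2}+H+d$.
> 2. Pull each $e_i$ exactly $\lceil4d^6\beta t_m\rceil$ times. Let $\hat\theta$ be the vector of sample means and $\hat x$ its best arm, which is almost surely unique.
> 3. Run GAME$(\hat\theta,\hat x,t_m)$. If it fails, go to the next phase. Otherwise let $w$ be its design.
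> 4. *Verification.* Pull each arm $x$ exactly $\lceil\beta t_mr_m^2w_x\rceil$ times. Let $V$ be the sum of $xx^T$ over these pulls, and $\tilde\theta$ their least-squares estimate.
> 5. If $\|\tilde\theta-\hat\theta\|_V\le3\gamma r_m$, accept and return $\hat x$. Otherwise reject and continue.

Our main result is the following.

**Theorem 1 (The price of a budget).** *There is a constant $c$ such that, whenever $d^c\le Q\le K\le\infty$ and $Q$ is finite,*
$$\mathrm{Price}(d,K,Q)=\Big(1+O\Big(\frac1d+\frac{\log d}{\log Q}\Big)\Big)\left(\frac{R(K)}{R(Q)}\right)^2.$$

It follows from two non-asymptotic bounds.

**Theorem 2 (Sample complexity of OLEG).** *Let $3\le N\le K$ with $N$ finite, and use the radius test of Lemma 1(a). Then OLEG is $\delta$-PAC, has budget $d^{13}N$, and satisfies on every instance*
$$\mathbb E\tau\le\Big(1+\frac cd\Big)\left(\frac{R(K)}{R(N)}\right)^2T^*\log\frac1\delta+d^c\,T^*\log\log(4T^*).$$
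*With the test of Lemma 1(b), the same holds with $R(d^4NK)$ in place of $R(K)$.*

**Theorem 3 (Lower bound).** *Let $d^6\le Q\le K<\infty$ and $\delta<1/2$. For every $\delta$-PAC learner of budget $Q$, there is an instance on which*
$$\mathbb E\tau\ge\Big(1-\frac cd\Big)\left(\frac{R(K/d^5)}{R(d^4Q)}\right)^2T^*\Big(\big(1-\delta-\tfrac2d\big)\log\frac1\delta-\log2\Big).$$
*Moreover, $\mathrm{Price}(d,K,Q)\ge(1-c/d)\big(R(K/d^5)/R(d^4Q)\big)^2$. Both statements hold even if a call may instead read any chosen entry of a list of the arms.*

**Note 1.** With the test of Lemma 1(b), the expected arithmetic work is $N\,\mathrm{poly}(d)\log T^*$, plus constant work per pull. Here we count matrix decompositions as $\mathrm{poly}(d)$ operations, and take as given a sphere covering that depends only on $d$ and $N$. This version loses a further factor of at most $(1+\log Q/\log K)^2\le4$. It is therefore sharp when $\log Q=o(\log K)$. The test of Lemma 1(a) removes that factor, but does work exponential in $d\log d$ between calls.

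**Note 2.** The budget of OLEG does not depend on $\delta$, and its guarantees involve neither $C$ nor $\Delta_{\min}$. The instance in Theorem 3 can be statistically easy. In the construction of Appendix F, $T^*\le8d$ and all gaps are at least $1/(2\sqrt d)$.

## 5 Sketch of Sample Complexity Analysis

The analysis has three parts. Complete proofs are in the appendices.

**1. Finding a long vector.**

**Lemma 1 (Key Lemma).** *Let $3\le N\le K$ with $N$ finite. There are radius tests that make $O(d^4N\log d)$ probes in expectation and have ratios*
$$\text{(a)}\quad\alpha=\frac{R_{d-1}(K)}{(1-\gamma)^2R_{d-1}(N)},\qquad\qquad\text{(b)}\quad\alpha=\frac{R_{d-1}(d^4NK)}{(1-\gamma)^2R_{d-1}(N)}.$$
*Given a covering from Lemma 5, test (b) uses $N\,\mathrm{poly}(d)$ arithmetic operations in expectation.*

**Proof sketch.** The answer "none" rules out long vectors in a spherical cap, so we must cover the sphere with such caps. The obstacle is that a short vector can also trigger a probe. Test (b) avoids this by a union bound over all pairs of probes and points, which is why it pays for $NK$.

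Test (a) chooses the size of each cap adaptively. It picks a random uncovered direction and shrinks a random cap containing it, until the cap holds about a $1/N$ fraction of the uncovered directions. At that moment the center of the cap has low probability density. A volume comparison then shows that $K$ short vectors are unlikely to trigger the probe, however they are arranged.

**2. Solving the game.**

**Lemma 2.** *If GAME returns a design, its matrix satisfies $\|\lambda\|^2_W\ge1/(\beta t)$ whenever $\hat\theta+\lambda\in\mathrm{Alt}(\hat x)$. If $t\ge\beta/D_{\hat\theta}$, then GAME returns a design.*

The first statement makes OLEG $\delta$-PAC. The second shows that it stops when $t_m\approx\beta/D_{\theta^*}$. The final verification then takes about $\beta t_m\cdot2\log(1/\delta)\approx\beta^2T^*\log(1/\delta)$ pulls. Earlier verifications are rarely rejected, so they add little.

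**3. Hiding two kinds of arms.** Take $L\approx\sqrt\Lambda$. The base instance has best arm $0$ and two rings of arms, $(1/L,v)$ and $(1,v)$, where $v$ ranges over a covering of the unit sphere.

With $Q$ calls, the learner is unlikely to notice an added rival $(1/L,Lu)$. Guarding against it takes about $8dL^4\log(1/\delta)$ pulls. The learner is also unlikely to notice added arms $(1,\pm Lu_i)$ along an orthonormal basis, although these bring $T^*$ down to $8d$. The ratio is $L^4\approx\Lambda^2$.

## 6 Concluding Remarks

We have determined the exchange rate between oracle calls and samples for high-confidence best arm identification in linear bandits. When $\log d\ll\log K\ll d$, instance optimality within a constant factor requires $K^{\Omega(1)}$ calls, and the exact constant requires $K^{1-o(1)}$.

Three questions remain. The leading term in Theorem 2 dominates only when $\log(1/\delta)$ is polynomially large in $d$, and we have not determined the price at moderate confidence. We do not know whether the ratio of Lemma 1(a) is attainable with $N\,\mathrm{poly}(d)$ arithmetic. Finally, our lower bound is in the oracle model, and an arm set with a usable description may have a smaller price.

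**Broader Impact.** This work is theoretical. It shows that a system that reaches its options only through a search index may need many more experiments than the usual instance-dependent bound suggests.

## A Glossary of symbols

1. $K$, $Q$: the bound on the number of arms, and the budget.
2. $R_n(N)=1-N^{-2/n}$, with $R=R_d$.
3. $D_\theta$: the value of the game, with $T^*=2/D_{\theta^*}$.
4. $\alpha$: the ratio of the radius test. Also $\gamma=1/d$ and $\beta=(1+\gamma)\alpha$.
5. $H$, $\varepsilon$: the number of rounds and the tolerance in GAME.
6. $t_m$, $r_m$: the target and the verification radius in phase $m$.
7. $\sigma$: the uniform probability measure on the unit sphere.

## B Technical lemmas

The facts in this section are standard. We include short proofs.

**Lemma 3.** *For $s\ge1$, $R_n(N)\le R_n(N^s)\le sR_n(N)$. In particular, $R_{d-1}$ and $R_{d-2}$ equal $(1+O(1/d))R$. Also $R_{n-1}(N)\ge1/n$ for $N\ge3$.*

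*Proof.* The function $1-e^{-x}$ is increasing, concave, zero at $0$, and at least $x/(1+x)$. ∎

**Lemma 4 (Caps).** *Let $u\in\mathbb R^n$ be a unit vector, let $\phi\in(0,\pi/2]$, and let $\mathcal C=\{g:\|g\|=1,\ g^Tu\ge\cos\phi\}$. Then*
$$\frac{\sin^{n-1}\phi}{2n}\le\sigma(\mathcal C)\le\frac{\sin^{n-1}\phi}2.$$
*Let $\zeta$ be uniform in the unit ball of $u^\perp$, and define*
$$g(\phi)=\zeta\sin\phi+u\sqrt{1-\|\zeta\|^2\sin^2\phi}.\tag{3}$$
*Then $g(\phi)$ lies in $\mathcal C$ and has density at most $2n/\sin^{n-1}\phi$ with respect to $\sigma$. The map $\phi\mapsto g(\phi)$ is 1-Lipschitz.*

*Proof.* Orthogonal projection from the hemisphere around $u$ onto $u^\perp$ has Jacobian $g^Tu$. It maps $\mathcal C$ onto a ball of radius $\sin\phi$. So the density of $g(\phi)$ on $\mathcal C$ is $g^Tu/(\kappa\sin^{n-1}\phi)$, where
$$\kappa=\int(g^Tu)_+\,d\sigma\ge\frac12\int(g^Tu)^2\,d\sigma=\frac1{2n}.$$
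This gives the density bound, and hence the lower bound on $\sigma(\mathcal C)$.

The same projection shows that $\sigma(\mathcal C)/\sin^{n-1}\phi$ is proportional to $\mathbb E(1-\|\zeta\|^2\sin^2\phi)^{-1/2}$. This ratio therefore increases with $\phi$, and it equals $1/2$ at $\phi=\pi/2$.

Finally, $g(\phi)$ moves along a great circle through $u$. Its angle $\psi\le\phi$ from $u$ satisfies $\sin\psi=\|\zeta\|\sin\phi$, so $d\psi/d\phi=\|\zeta\|\cos\phi/\cos\psi\le1$. ∎

We often use that $\cos^2\phi=R_{n-1}(N)$ is equivalent to $\sin^{n-1}\phi=1/N$.

**Lemma 5 (Covering).** *For $n,N\ge3$, there is a set $\mathcal G$ of at most $n^4N$ unit vectors in $\mathbb R^n$ such that, for all $y$,*
$$\max_{g\in\mathcal G}g^Ty\ge(1-1/n)\sqrt{R_{n-1}(N)}\,\|y\|.$$

*Proof.* Take an $n^{-2}$-net of the sphere with at most $(3n^2)^n$ points, and draw $\lfloor n^4N\rfloor$ independent uniform vectors. Put $a=\sqrt{R_{n-1}(N)}$. By Lemma 4, a given net point has inner product below $a$ with all of them with probability at most $\exp(-\lfloor n^4N\rfloor/(2nN))<(3n^2)^{-n}$. So some draw serves every net point. Passing from the net to the sphere loses $n^{-2}\le a/n$. ∎

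## C Proof of Key Lemma

Call $y\in B$ *short* if $\|y\|\le1$. Both tests stop as soon as a probe returns a point that is not short.

### Part (a)

Put $\Gamma=R_{d-1}(K)/R_{d-1}(N)\ge1$, $\eta=d^{-2}$ and $\rho=1/(8d^3N)$. Choose angles $\phi_0>\dots>\phi_\ell$, with consecutive differences at most $\eta$ and with $\ell\le2d^2$, whose cosines $a_j=\cos\phi_j$ satisfy
$$a_0^2=R_{d-1}(N),\qquad a_\ell^2=1/\Gamma.$$
If $K=\infty$, then $\ell=0$. By Lemma 3, every $a_j$ is at least $d^{-1/2}$.

**The test.** Maintain a set $U$, initially an $\eta$-net of the sphere with at most $(3d^2)^d$ points. Let $f_j(g)$ be the fraction of points $u'\in U$ with $g^Tu'\ge a_j$. While $U$ is nonempty, repeat the following.

1. Draw $u$ uniformly from $U$. Draw one $\zeta$ as in Lemma 4, and put $g_j=g(\phi_j)$ using (3).
2. Let $j$ be the first index with $f_j(g_j)<\rho$. If there is none, let $j=\ell$.
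3. Probe at $g_j/(a_j\sqrt\Gamma)$. If the answer is "none", delete from $U$ every $u'$ with $g_j^Tu'\ge a_j-2\eta$.

When $U$ is empty, certify.

**The certificate is correct.** Let $y\in B$ be nonzero. A net point within $\eta$ of $y/\|y\|$ was deleted by some probe. For that probe,
$$(a_j-3\eta)\|y\|\le g_j^Ty\le a_j\sqrt\Gamma.$$
Since $3\eta/a_j\le3d^{-3/2}\le\gamma$, we get $\|y\|^2\le\Gamma/(1-\gamma)^2$.

**Each iteration succeeds with probability at least $1/2$.** Fix $U$. Averaging Lemma 4 over $u$ shows that, when $\phi_j>0$, the density of $g_j$ at a point $g$ is at most
$$\frac{2d\,f_j(g)}{(1-a_j^2)^{(d-1)/2}}.\tag{4}$$
We exclude two kinds of events.

The first is $f_0(g_0)<\rho$. By (4), it has probability at most $2d\rho N$.

The second, for each $j<\ell$, is that $f_j(g_j)<\rho$ and some short $y$ has $g_j^Ty>a_j\sqrt\Gamma$. By Lemma 4, the directions with the latter property have measure at most $\frac K2(1-\Gamma a_j^2)^{(d-1)/2}$. By (4), the event has probability at most
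$$d\rho K\left(\frac{1-\Gamma a_j^2}{1-a_j^2}\right)^{(d-1)/2}\le d\rho K\left(\frac{1-\Gamma a_0^2}{1-a_0^2}\right)^{(d-1)/2}=d\rho N.$$
The inequality holds because $\frac{1-\Gamma a^2}{1-a^2}=\Gamma-\frac{\Gamma-1}{1-a^2}$ is nonincreasing in $a$. The equality uses $\Gamma a_0^2=R_{d-1}(K)$.

The total probability of these events is at most $(2+\ell)d\rho N\le1/2$. Suppose that none occurs, and let $j$ be the chosen index.

No short point triggers the probe. For $j<\ell$ we have excluded this, and for $j=\ell$ the probe is a unit vector. So either the test stops with a long point, or the answer is "none".

In the second case, at least a $\rho$ fraction of $U$ is deleted. This is immediate if $f_j(g_j)\ge\rho$. Otherwise $j\ge1$ and $f_{j-1}(g_{j-1})\ge\rho$. By the Lipschitz property, each $u'$ counted by $f_{j-1}(g_{j-1})$ satisfies
$$g_j^Tu'\ge a_{j-1}-\eta\ge a_j-2\eta,$$
and so it is deleted.

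The set $U$ is empty after at most $1+d\log(3d^2)/\rho$ successful iterations. The expected number of probes is therefore $O(d^4N\log d)$.

### Part (b)

Take $\mathcal G$ from Lemma 5 with $n=d$, and put $b^2=R_{d-1}(d^4NK)$. Rotate $\mathcal G$ uniformly at random and probe at $g/b$ for each rotated vector $g$.

If every answer is "none", Lemma 5 gives $(1-\gamma)\sqrt{R_{d-1}(N)}\|y\|\le b$ on $B$, and we certify. If a short point is returned, we start again with a new rotation. By Lemma 4 and a union bound, this happens with probability at most $K|\mathcal G|/(2d^4NK)\le1/2$. For $K=\infty$ we have $b=1$, and it never happens. ∎

## D Analysis of the game

We prove Lemma 2. The returned weights sum to one because $2\varepsilon d=\gamma$.

**First statement.** Let $\hat\theta+\lambda\in\mathrm{Alt}(\hat x)$. For each $s\in J$, the certificate and (1) give $\|\lambda\|^2_{Z_s+\varepsilon I}\ge1/(\alpha t)$. Averaging gives the same bound for $\bar Z+\varepsilon I$. The claim follows because
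$$W=\frac{\bar W+2\varepsilon I}{1+\gamma}\succeq\frac{\bar Z+\varepsilon I}{1+\gamma}.$$

**Second statement.** Let $W^*$ attain $D_{\hat\theta}$, and put $Z^*=W^*/\beta$. Then $Z^*\succeq0$ and $\|Z^*\|_F\le4d$.

Suppose that $s\notin J$, with exhibited arm $x$ and $A=Z_s+\varepsilon I$. Put
$$\lambda=\frac{\hat\theta^T(\hat x-x)}{\|x-\hat x\|^2_{A^{-1}}}\,A^{-1}(x-\hat x).$$
The arms $x$ and $\hat x$ tie under $\hat\theta+\lambda$, so $\hat\theta+\lambda\in\mathrm{Alt}(\hat x)$. The exhibited point has norm above one, which means $\|\lambda\|_A^2<1/t$. Therefore
$$\|\lambda\|_A^2<\frac1t\le\frac{D_{\hat\theta}}\beta\le\|\lambda\|^2_{Z^*}.$$
Dividing by $\|\lambda\|^2$ gives
$$\varepsilon\le\langle G_s,Z_s-Z^*\rangle.\tag{5}$$

Suppose that $s\in J$. The MAX response satisfies $x_s^TM_sx_s\ge\max_xx^TM_sx/\beta\ge\langle M_s,Z^*\rangle$. Hence
$$\langle M_s,Z_s-x_sx_s^T\rangle\le\langle G_s,Z_s-Z^*\rangle.\tag{6}$$

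We now use the regret bound of projected online gradient descent [18]. Started at $0$, with step size $\eta$ and at most $H$ gradients of norm at most $G$, its regret against a feasible point $P$ is at most $\|P\|^2/(2\eta)+\eta G^2H/2$. Here $\|G_s\|_F\le1$ and $\|Z_s-x_sx_s^T\|_F\le8d$. So, for every $M\succeq0$ with $\|M\|_F\le1$,
$$\sum_{s=1}^H\langle G_s,Z_s-Z^*\rangle\le4d\sqrt H,\qquad\sum_{s\in J}\langle M-M_s,Z_s-x_sx_s^T\rangle\le8d\sqrt H.$$
Combining these with (5) and (6) yields
$$\varepsilon(H-|J|)+\sum_{s\in J}\langle M,Z_s-x_sx_s^T\rangle\le12d\sqrt H=\frac{\varepsilon H}2.$$
Taking $M=0$ gives $|J|\ge H/2$. Taking $M=vv^T$ for a unit vector $v$ then gives $v^T(\bar Z-\bar W)v\le\varepsilon$. So GAME does not fail. ∎

**Number of calls.** We have $\max_xx^TMx\le4d\,\mathrm{tr}M\le4d^2\max_iM_{ii}$. Each replacement in a MAX response gains a factor $1+\gamma$, so a response runs $O(d\log d)$ tests. By Lemma 1, GAME makes $O(d^{11}N\log^2d)$ calls in expectation, whatever its input.

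## E Proof of the bound on sample complexity

We prove Theorem 2. Write $D=D_{\theta^*}$. For both tests, $1\le\beta\le2d$ by Lemma 3. All probabilities within a phase are conditional on the earlier phases.

**Correctness.** Condition on everything before the verification in phase $m$. Then $V^{1/2}(\tilde\theta-\theta^*)$ is a standard Gaussian vector, and $V\succeq\beta t_mr_m^2W$.

If $\hat x\ne x^*$, then $\theta^*\in\mathrm{Alt}(\hat x)$, and Lemma 2 gives $\|\hat\theta-\theta^*\|_V\ge r_m$. Acceptance then requires the Gaussian vector to have a component of at least $(1-3\gamma)r_m$ along the fixed direction $V^{1/2}(\hat\theta-\theta^*)$. This has probability at most
$$\exp\big(-(1-3\gamma)^2r_m^2/2\big)\le\frac\delta{2m^2}.$$
The sum over $m$ is less than $\delta$.

**Rejections are rare.** Let $E_m$ be the event
$$\max_{x\in\mathcal X}\big(x^T(\hat\theta-\theta^*)\big)^2\le\frac{\gamma^2}{\beta t_m}.$$
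The left side is at most $4d\|\hat\theta-\theta^*\|^2$, whose mean is at most $1/(d^4\beta t_m)$. By Markov's inequality, $\mathbb P(E_m^c)\le d^{-2}$.

The design has at most $H+d$ arms in its support. So a verification uses at most
$$v_m:=\beta t_m(r_m^2+H+d)\le2\beta t_mr_m^2$$
pulls. On $E_m$ it follows that $\|\hat\theta-\theta^*\|_V\le\sqrt2\,\gamma r_m$. A rejection then requires $\|\tilde\theta-\theta^*\|_V>\gamma r_m$, which has probability at most $d/(\gamma r_m)^2\le d^{-2}$.

Thus, in every phase, the probability that $E_m$ fails or a verification rejects is at most $p:=2/d^2$.

**Stopping.** Let $m^*$ be the first phase with $t_m\ge\beta/((1-\gamma)^2D)$. Since $D\le1$,
$$t_{m^*}\le(1+O(\gamma))\,\beta T^*/2,\qquad m^*=O(d\log(dT^*)).\tag{7}$$
Let $m\ge m^*$, suppose that $E_m$ holds, and let $W^*$ attain $D$. Then $\|\hat\theta-\theta^*\|_{W^*}\le\gamma\sqrt D$. By the triangle inequality, every point of $\mathrm{Alt}(x^*)$ is at $W^*$-distance at least $(1-\gamma)\sqrt D$ from $\hat\theta$. Hence $\hat x=x^*$ and $D_{\hat\theta}\ge(1-\gamma)^2D$, so GAME returns a design by Lemma 2.

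Each phase $m\ge m^*$ therefore stops with probability at least $1-p$. In particular, OLEG stops almost surely, and it reaches phase $m^*+j$ with probability at most $p^j$.

**Pulls.** We have $1+\gamma\le v_{m+1}/v_m\le2$. Split the verification pulls into three groups.

- Rejected verifications before phase $m^*$ cost at most $p\sum_{m<m^*}v_m\le pv_{m^*}/\gamma=2\gamma v_{m^*}$ in expectation.
- An accepted verification before phase $m^*$ and a verification in phase $m^*$ cannot both occur. Together they cost at most $v_{m^*}$.
- Later verifications cost at most $\sum_{j\ge1}(2p)^jv_{m^*}=O(\gamma)v_{m^*}$ in expectation.

By (7) and the definition of $r_m$, the total is at most
$$(1+O(\gamma))\,v_{m^*}\le(1+O(\gamma))\,\beta^2T^*\log\frac1\delta+d^{O(1)}T^*\log\log(4T^*).$$
Step 2 uses $d^{O(1)}t_m$ pulls in phase $m$, and hence $d^{O(1)}T^*$ pulls in expectation overall. Substituting $\beta$ from Lemma 1 and applying Lemma 3 gives the stated bound.

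**Calls.** The expected number of phases is at most $m^*+1$. By (7) and Appendix D, the expected number of calls is $O(d^{12}N\log^3d\cdot\log_2T^*)$. This is at most $d^{13}N\log_2T^*$ for large $d$. ∎

## F Proof of the lower bound

We prove Theorem 3. Put $n=d-1$ and $N=d^4Q$, and define
$$b=(1-1/n)\sqrt{R_{n-1}(K/d^5)},\qquad a=\sqrt{R_{n-1}(N)},\qquad L=b/a.$$
By Lemma 3, $L^2\le n$ and
$$L^4\ge(1-O(1/d))\left(\frac{R(K/d^5)}{R(d^4Q)}\right)^2.\tag{8}$$
If $L\le1$, the theorem follows from (2). So assume $L>1$, which implies $K>d^5N$.

**The base instance.** Lemma 5 gives a set $\mathcal G$ of at most $K/d$ unit vectors in $\mathbb R^n$ with $\max_{v\in\mathcal G}g^Tv\ge b\|g\|$ for all $g$. Write arms as pairs in $\mathbb R\times\mathbb R^n$. Let $\mathcal X_0$ consist of:

- the arm $0$;
- the arms $(1/L,v)$ and $(1,v)$ for $v\in\mathcal G$;
- distinct *fillers* $(h,0)$ with $1/L<h<1$, enough to make $K$ arms in all.

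There are at least $K/2$ fillers. They lie in the convex hull of the other arms, so we can fix an oracle that never returns one. We also fix a list order.

Let $\theta^*=(-\tfrac12,0)$. The best arm is $0$, and all gaps are at least $1/(2L)$. The Kiefer–Wolfowitz theorem [19] gives a design with $\|x\|^2_{W^{-1}}\le d$ for all arms. By (1), this instance has $T^*\le8dL^2\le8d^2$.

The *base run* is the run of the learner on $(\mathcal X_0,\theta^*)$, halted if it tries to make more than $d^2Q$ calls. Let $\tau_0$ be its number of pulls. Since $\log_2(8d^2)\le d$, Markov's inequality shows that the base run returns the arm $0$ with probability at least $1-\delta-1/d$.

**Two modifications.** Each replaces uniformly chosen fillers by new arms, in the same list positions. The random choices are independent of the base run.

- $\mathcal X_{\rm rival}$ has one new arm $(1/L,Lu)$, where $u$ is a uniform unit vector.
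- $\mathcal X_{\rm easy}$ has $2n$ new arms $(1,\pm Lu_i)$, where $u_1,\dots,u_n$ is a uniformly random orthonormal basis.

Their oracles answer as the oracle of $\mathcal X_0$ does, unless a new arm is strictly better. Say that a call *exposes* a modification if its answer differs from the answer for $\mathcal X_0$.

A new arm $(h,Lu')$ can be strictly better for the query $(g_0,g)$ only if it beats every $(h,v)$ with $v\in\mathcal G$. This requires $g^Tu'>a\|g\|$, which has probability at most $1/(2N)$ by Lemma 4. A list read meets a new arm with probability at most $4n/K$. So any fixed call exposes a given modification with probability at most $n/N$. For each modification, a union bound over the calls gives
$$\mathbb P(\text{some call of the base run exposes it}\mid\text{base run})\le\frac{d^2Qn}N\le\frac1d.\tag{9}$$

**The base run must be long.** Fix $s\in(L^{-2},L^{-1})$ and put $\theta_u=\frac12(-1,su)$. Under $\theta_u$, all means in $\mathcal X_{\rm rival}$ lie in $[-1,1]$, and the new arm is the only one with a positive mean.

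Fix the random choices defining $\mathcal X_{\rm rival}$. Run the learner with the answers of $\mathcal X_0$, halting it at the call limit or at its first exposing call. Until then, this is also a run on $\mathcal X_{\rm rival}$. It therefore ends almost surely under both $\theta^*$ and $\theta_u$.

Let $E$ be the event that the learner returns $0$ without being halted. The $\delta$-PAC property on $(\mathcal X_{\rm rival},\theta_u)$ gives $\mathbb P_{\theta_u}(E)\le\delta$.

We apply the change-of-measure inequality [17, Lemma 1]. It states that the expected sum of the divergences of the pulled arms, up to a stopping time, is at least the binary divergence between the two probabilities of any event determined by that time. Let $(h_i,q_i)$ be the arms pulled in the base run. Under $\theta^*$ the halted run is a prefix of the base run, so
$$\frac{s^2}8\,\mathbb E\sum_{i\le\tau_0}(q_i^Tu)^2\ \ge\ \mathrm{kl}\big(\mathbb P_{\theta^*}(E),\mathbb P_{\theta_u}(E)\big)\ \ge\ \mathbb P_{\theta^*}(E)\log\frac1\delta-\log2.$$

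Now average over the random choices. The base run is independent of $u$ and $\|q_i\|\le1$, so the left side averages to at most $s^2\,\mathbb E\tau_0/(8n)$. By (9), $\mathbb P_{\theta^*}(E)$ averages to at least $1-\delta-2/d$. Letting $s\downarrow L^{-2}$, we obtain
$$\mathbb E\tau_0\ge A_\delta:=8nL^4\Big(\big(1-\delta-\tfrac2d\big)\log\frac1\delta-\log2\Big).\tag{10}$$

**The second modification has small $T^*$.** The uniform design on the $2n$ new arms of $\mathcal X_{\rm easy}$ has $W=\mathrm{diag}(1,\frac{L^2}nI)$. Under $\theta^*$, every suboptimal arm $(h,q)$ has gap $h/2$ and satisfies $\|q\|\le Lh$. Therefore
$$\frac{\|(h,q)\|^2_{W^{-1}}}{(h/2)^2}\le4(1+n)=4d.$$
By (1), every realization of $(\mathcal X_{\rm easy},\theta^*)$ has $T^*\le8d$.

**The learner does not benefit.** We may assume $A_\delta>0$. By (10), there is a truncation $\tau_1=\min(\tau_0,k)$, with real $k\le\infty$, such that $\mathbb E\tau_1=A_\delta$. For a realization $\omega$ of $\mathcal X_{\rm easy}$, define
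$$F_\delta(\omega)=\frac1{A_\delta}\,\mathbb E\big[\tau_1\mathbf 1\{\text{the base run does not expose }\omega\}\big]\in[0,1].$$
Couple the run on $\omega$ with the base run, using the same noise and internal randomness. They agree until an exposing call, so $\mathbb E_\omega\tau\ge F_\delta(\omega)A_\delta$.

By (9), $F_\delta$ has mean at least $1-1/d$. Some $\omega$ therefore satisfies
$$\frac{\mathbb E_\omega\tau}{T^*}\ge\Big(1-\frac1d\Big)^2L^4\Big(\big(1-\delta-\tfrac2d\big)\log\frac1\delta-\log2\Big).$$
Together with (8), this proves the first statement.

For a family of learners, take a sequence $\delta_j\to0$. The functions $F_{\delta_j}$ are bounded by one, so the reverse Fatou lemma gives a single $\omega$ with $\limsup_jF_{\delta_j}(\omega)\ge1-1/d$. On this instance,
$$\limsup_{\delta\to0}\frac{\mathbb E\tau}{T^*\log(1/\delta)}\ge\Big(1-\frac1d\Big)^2\Big(1-\frac2d\Big)L^4.$$
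This proves the second statement. ∎

## G Proof of Theorem 1

Take $c\ge26$. For the upper bound, apply Theorem 2 with $N=Q/d^{13}$. By Lemma 3,
$$R(Q/d^{13})\ge\Big(1-\frac{13\log d}{\log Q}\Big)R(Q).$$

For the lower bound with finite $K$, apply Theorem 3. Since $K\ge Q$, Lemma 3 gives
$$R(K/d^5)\ge\Big(1-\frac{5\log d}{\log Q}\Big)R(K),\qquad R(d^4Q)\le\Big(1+\frac{4\log d}{\log Q}\Big)R(Q).$$
A learner for $K=\infty$ is also a learner for every finite $K$. Letting $K\to\infty$ therefore covers the remaining case. ∎
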